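# Global Optimality of Distributed Hypergradient Descent for the Macroscopic Optimization of Multi-Agent Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies BILD-MACRO, the distributed bilevel method of Brumali, Carnevale, Martínez, and Notarstefano for shaping the density of a swarm. Its known guarantee is convergence to the set of stationary points, with no rate and with step-sizes that depend on the initial condition. We show that, from random initial positions, the unmodified method converges linearly to an exact global minimizer with high probability. The result holds in any dimension, for the Kullback-Leibler and other smooth divergences, and for smooth positive targets satisfying a boundary compatibility condition. It requires polynomial statistics of sufficiently high order, a small regularization, and a number of agents polynomial in that order. For arbitrary smooth costs and statistics, we also prove a sublinear rate with one tuning valid for all initial conditions. Both results allow time-varying graphs.

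## I. INTRODUCTION

Many tasks for large robot teams prescribe a spatial density and leave the individual positions free. One line of work designs a controller for a Partial Differential Equation (PDE) and then discretizes it [3]. Another lets the agents descend a cost that depends on finitely many statistics of the swarm. Brumali, Carnevale, Martínez, and Notarstefano [1] give this second idea a bilevel form: the lower level fits an exponential family to the agents, and the upper level scores the fitted density. They prove that their algorithm, BILD-MACRO, approaches the stationary set. Their subsequent work [2] treats more general lower-level costs and a variant with shorter messages, with the same conclusion. The problem is nonconvex, so these results leave open whether the desired density is reached.

The same gap appears in related settings. The moment-based formation controllers of [4], [5] have local guarantees. Distributed aggregative methods converge linearly under strong convexity [6] and to stationary points without it [7]. For convex functions of the aggregate, the stochastic Frank-Wolfe method of [8] finds $O(1/N)$-optimal configurations of $N$ agents, using global best responses. Particle flows for kernel discrepancies and relaxed divergences are also close to our problem [9]. For such flows, [10] proves convergence of the continuum dynamics, globally for the Coulomb kernel and locally for smoother ones, while [11] proves convergence of finitely many particles to a critical set.

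We make two contributions in the maximum-likelihood setting of [1]. First, we make the theorem of [1] global and quantitative, with constants that depend on the network only through its mixing rate (Theorem 1). Second, and mainly, we replace stationarity by exact global optimality for density matching with polynomial statistics (Theorem 2). The swarm is finite, the convergence is linear, and the target may be multimodal and far from the initial density. The algorithm, including its projections and estimators, is unchanged.

The proof shows that the agents first follow a diffusion equation and then enter a region where a gradient inequality holds. Several ingredients are borrowed. The diffusion is the gradient flow of the divergence in the sense of [12], and its approximation by deterministic particles underlies blob methods [13]. Controlling nonlinear terms by high-order consistency is an idea of Strang [14]. Our estimates for exponential families start from those of Barron and Sheu [15]. The last phase adapts the path-length argument for overparameterized models [16], and the estimator bound is a gradient-tracking argument in the style of [17].

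Section II describes the problem and Section III states the results, which are proved in Section IV. Section V discusses the multi-robot example of [1] and the role of the hypotheses.

*Notation.* The symbol $|\cdot|$ is the Euclidean or Frobenius norm. For stacks with one block per agent, we set $\langle u,v\rangle:=\frac1N\sum_iu_i^\top v_i$, $\|v\|^2:=\frac1N\sum_i|v_i|^2$, and $v_{\rm av}:=\frac1N\sum_iv_i$. Spatial integrals are over a domain $\mathcal D$, with Lebesgue measure normalized to mass one. Norms of functions on $\mathcal D$ are written $\|\cdot\|_1$, $\|\cdot\|_2$, $\|\cdot\|_\infty$, and $\|\cdot\|_{C^n}$. For $\phi:\mathbb R^d\to\mathbb R^m$, the matrix $\nabla\phi$ is $d\times m$. We denote by $\mathcal P_{\mathcal C}$ the projection onto a convex set $\mathcal C$, and by $\mathcal P_{\ge w}$ the Frobenius projection onto the symmetric matrices $q\succeq wI$.

## II. PROBLEM SETUP

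Agent $i\in\{1,\dots,N\}$ has a state $x_i\in\mathcal C_i\subseteq\mathcal D\subset\mathbb R^d$, and $\mathcal C:=\prod_i\mathcal C_i$. At iteration $k$, it gives weight $a_{ij}^k\ge0$ to agent $j$, with $a^k_{ij}=0$ if there is no link. Let $\mathcal A_k:=[a_{ij}^k]$.

**Assumption 1.** Each $\mathcal A_k$ is doubly stochastic. For some $\chi\ge1$ and $\sigma\in(0,1)$, the spectral norm of $\mathcal A_{k+j-1}\cdots\mathcal A_k-\frac1N1_N1_N^\top$ is at most $\chi\sigma^j$ for all $k\ge0$ and $j\ge1$. □

The analysis in [1] uses this mixing property for a fixed graph. It holds for strongly connected graphs with self-loops and doubly stochastic weights, as in [2].

### A. Bilevel Formulation

Given statistics $\phi:\mathbb R^d\to\mathbb R^m$, let $p(c,y):=e^{y^\top\phi(c)}/Z(y)$ with $Z(y):=\int e^{y^\top\phi}$. For $w>0$, the problem of [1] is
$$
\min_{x\in\mathcal C}\ \ell(x):=f(\theta(x)),\qquad \theta(x):=\operatorname*{argmin}_{y\in\mathbb R^m}\frac1N\sum_{i=1}^Ng_i(x_i,y),\tag{1}
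$$
where $g_i(x_i,y):=-\ln p(x_i,y)+\frac w2|y|^2$.

**Assumption 2.** The sets $\mathcal D$ and $\mathcal C_i$ are nonempty, compact, and convex, and $\mathcal D$ has nonempty interior. The functions $f:\mathbb R^m\to\mathbb R$ and $\phi$ are of class $C^2$. □

Define
$$
\mu(x):=\frac1N\sum_i\phi(x_i),\qquad S(y):=\nabla\ln Z(y)+wy,\qquad H(y):=\nabla S(y)=\operatorname{cov}_y[\phi]+wI.
$$
Since $H\succeq wI$, the map $S$ is a diffeomorphism of $\mathbb R^m$ and $\theta(x)=S^{-1}(\mu(x))$. Hence $\ell=F\circ\mu$ with $F:=f\circ S^{-1}$. The gradient $G$ of $\ell$ with respect to $\langle\cdot,\cdot\rangle$ has blocks
$$
G_i(x)=\nabla\phi(x_i)\nabla F(\mu(x))=\nabla\phi(x_i)H(\theta(x))^{-1}\nabla f(\theta(x)).\tag{2}
$$

### B. Density Matching

The next two assumptions are needed only for global optimality. They involve a target density $p^\star$ and the density $\rho_0$ of the initial positions.

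**Assumption 3.** All $\mathcal C_i$ equal $\mathcal D$. The entries of $\phi$ form a basis of the polynomials of degree at most $\kappa$ in each variable, so $m=(\kappa+1)^d$. The cost is
$$
f(y)=\int J\Big(\frac{p(c,y)}{p^\star(c)}\Big)p^\star(c)\,\mathrm dc,\tag{3}
$$
where $J\in C^\infty(0,\infty)$, $J''>0$, and $J(1)=J'(1)=0$. □

The choice $J(u)=u\ln u-u+1$ gives the Kullback-Leibler cost of [1]. The reverse Kullback-Leibler, squared Hellinger, chi-squared, and Jensen-Shannon divergences are also covered. We denote by $\beta>0$ the smallest eigenvalue of $\int\phi\phi^\top$.

**Assumption 4.** The densities $p^\star,\rho_0\in C^\infty(\mathcal D)$ are positive, and one of the following holds.

- (a) $\mathcal D=[-1,1]^d$, and both densities remain smooth when extended by even reflection across the faces.
- (b) $\partial\mathcal D$ is smooth, and $\rho_0/p^\star$ is constant near $\partial\mathcal D$. □

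Both cases allow a uniform $\rho_0$ together with any smooth positive target that is constant near the boundary.

## III. BILD-MACRO AND ITS CONVERGENCE PROPERTIES

### A. The Algorithm

We write the relaxation step with the sign used in [1, eq. (13a)] and [2, eq. (5b)].

**Algorithm 1** (BILD-MACRO [1], agent $i$). Choose $x_i^0\in\mathcal C_i$ and $y_i^0\in\mathbb R^m$. Set $r_i^0=\nabla_2g_i(x_i^0,y_i^0)$ and $q_i^0=H(y_i^0)$. For $k=0,1,\dots$, compute
$$
\begin{aligned}
\tilde x_i^k&=\mathcal P_{\mathcal C_i}\big[x_i^k-\gamma_x\nabla\phi(x_i^k)(\mathcal P_{\ge w}[q_i^k])^{-1}\nabla f(y_i^k)\big],\\
x_i^{k+1}&=x_i^k+\delta(\tilde x_i^k-x_i^k),\\
y_i^{k+1}&=\textstyle\sum_ja_{ij}^ky_j^k-\gamma_yr_i^k,\\
r_i^{k+1}&=\textstyle\sum_ja_{ij}^kr_j^k+\nabla_2g_i(x_i^{k+1},y_i^{k+1})-\nabla_2g_i(x_i^k,y_i^k),\\
q_i^{k+1}&=\textstyle\sum_ja_{ij}^kq_j^k+H(y_i^{k+1})-H(y_i^k).
\end{aligned}\tag{4}
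$$

### B. Convergence Properties

The stationary points of (1) are the fixed points of $\bar x(x):=\mathcal P_{\mathcal C}[x-\gamma_xG(x)]$. The estimation error of agent $i$ is
$$
\epsilon_i^k:=|y_i^k-\theta(x^k)|+|r_i^k|+|q_i^k-H(\theta(x^k))|.
$$

**Theorem 1.** Under Assumptions 1 and 2, there is $\bar\gamma_y>0$ such that each $\gamma_y\in(0,\bar\gamma_y]$ admits $\bar\delta\in(0,1)$ and $K>0$ with the following property. For all $\gamma_x\in(0,1]$, $\delta\in(0,\bar\delta]$, $x^0\in\mathcal C$, and $y^0\in\mathbb R^{Nm}$,
$$
\sum_{k=0}^\infty\Big(\delta\|x^k-\bar x(x^k)\|^2+\|\epsilon^k\|^2\Big)\le K(1+\|y^0\|^2).\tag{5}
$$
The constant $\bar\gamma_y$ depends only on $(\mathcal D,\phi,w,\chi,\sigma)$. The constants $\bar\delta$ and $K$ depend only on these data, $f$, and $\gamma_y$. □

Since $\mathcal C$ is compact, (5) gives the convergence to the equilibrium set stated in [1, Thm. 1], now with a single tuning for all initial conditions. The smallest squared residual among the first $k$ iterates is $O(1/k)$. As in the proof in [1], $\bar\delta$ is selected after $\gamma_y$.

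Our main result identifies the limit.

**Theorem 2.** Under Assumptions 1–4, there are $\kappa_0$ and $C$, depending only on $(\mathcal D,J,p^\star,\rho_0)$, with the following property. Let
$$
\kappa\ge\kappa_0,\qquad\Lambda:=\kappa^{d+4},\qquad0<w\le\beta\Lambda^{-5},\qquad N\ge\Lambda^{13}.
$$
For each $\gamma_y\in(0,\bar\gamma_y]$ and $R>0$, there are $\bar\gamma_x,\bar\delta,K>0$, depending on the network and its size only through $(\chi,\sigma)$, such that the following holds. Draw $x_1^0,\dots,x_N^0$ independently from $\rho_0$. With probability at least $1-2e^{-N/\Lambda^{13}}$, for all $\|y^0\|\le R$, $\gamma_x\in(0,\bar\gamma_x]$, and $\delta\in(0,\bar\delta]$:

(i) The sequence $x^k$ converges to a global minimizer $x^\infty$ of (1), and
$$\ell(x^\infty)=\min_{x\in\mathcal C}\ell(x)=\min_{y\in\mathbb R^m}f(y).$$

(ii) For all $k\ge0$,
$$\|x^k-x^\infty\|\le Ce^{-\delta\gamma_xk/C},\qquad\|\epsilon^k\|\le Ke^{-\delta\gamma_xk/C}.$$

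(iii) We have $\|x^\infty-z\|\le\Lambda^{-2}$, where $z_i$ is a fixed function of $x_i^0$ and $z_1,\dots,z_N$ are independent with density $p^\star$. □

By (i), a finite swarm attains the best cost in the entire exponential family, with no error due to $N$, $w$, or the step-sizes. By (iii), the agents themselves, and not only the fitted density, reproduce the target.

## IV. CONVERGENCE ANALYSIS

We use two kinds of positive constants, which may change from line to line.

- Constants $C$ depend only on $(\mathcal D,J,p^\star,\rho_0)$.
- Constants $K$ may also depend on $\phi,f,w,\chi,\sigma,\gamma_y$ and, in Section IV-C, on $R$.

Neither kind depends on $N$, $\gamma_x$, $\delta$, or the initial condition. By (2), $|\ell|\le K$ and $|G_i|\le K$ on $\mathcal C$, and $G$ is $K$-Lipschitz in $\|\cdot\|$.

### A. Preparatory Results

The first lemma contains everything we need about the network.

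**Lemma 1.** Under Assumptions 1 and 2, there is $\bar\gamma_y>0$ such that each $\gamma_y\in(0,\bar\gamma_y]$ admits $\tau\in(0,1)$, with the same dependence as $K$, for which the following holds. For all $\gamma_x,\delta\in(0,1]$ and every trajectory of (4), there are numbers $E_k\ge0$ with
$$\|\epsilon^k\|\le KE_k,\qquad E_0\le K(1+\|y^0\|),\tag{6a}$$
$$E_{k+1}\le\tau E_k+K\|x^{k+1}-x^k\|,\tag{6b}$$
$$\|\tilde x^k-\bar x(x^k)\|\le KE_k,\tag{6c}$$
$$\langle G(x^k),\tilde x^k-x^k\rangle\le-\|\tilde x^k-x^k\|^2+KE_k\|\tilde x^k-x^k\|.\tag{6d}$$

See Appendix A for the proof. The rest of this subsection uses the hypotheses of Theorem 2, and we increase $\kappa_0$ when needed. We next construct the motion that the agents will follow.

**Lemma 2.** There are $\alpha>0$, densities $\rho_t$, and maps $X_t:\mathcal D\to\mathcal D$, $t\in[0,\infty]$, depending only on $(\mathcal D,J,p^\star,\rho_0)$, with the following properties. Set $\Psi_t:=J'(\rho_t/p^\star)$.

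- (a) $X_0$ is the identity, $X_t$ maps the law $\rho_0$ to the law $\rho_t$, and $\rho_\infty=p^\star$.
- (b) $\rho_t\ge1/C$. For every $n$, $\|\rho_t\|_{C^n}\le C_n$ and $\|\Psi_t\|_{C^n}\le C_ne^{-\alpha t}$.
- (c) $\partial_tX_t=-\nabla\Psi_t(X_t)$, $|\partial_t^2X_t|\le C$, and $|X_t-X_\infty|\le Ce^{-\alpha t}$. □

See Appendix B for the proof.

We now change coordinates in the lower level. Let $(1,\psi)$, with $\psi$ valued in $\mathbb R^{m-1}$, be an orthonormal basis of the polynomial space, and write $y^\top\phi=b+v^\top\psi$. The density $p_v\propto e^{v^\top\psi}$ and the cost $f$ depend only on $v$. Minimizing $w|y|^2$ over $b$ gives a quadratic form $v^\top Wv$. Since $\beta|y|^2\le b^2+|v|^2$,
$$
0\prec W\preceq\eta I,\qquad\eta:=\Lambda^{-5}.
$$
In the analysis of Theorem 2, we therefore redefine
$$
\mu(x):=\frac1N\sum_i\psi(x_i),\quad M(v):=\int\psi\,p_v,\quad S(v):=M(v)+Wv,\quad F:=f\circ S^{-1}.
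$$
The functions $\ell=F\circ\mu$ and $G$ are unchanged, and $\inf F=\inf f$. The algorithm and Lemma 1 remain in the original coordinates.

We need two facts about polynomials $Q$ in our space. First, Markov's inequality on convex bodies [18] gives $\|\nabla Q\|_\infty\le C\kappa^2\|Q\|_\infty$. Thus $|Q|\ge\|Q\|_\infty/2$ on a set of measure at least $\kappa^{-2d}/C$, and so $\|Q\|_\infty\le C\kappa^d\|Q\|_2$. Applying Markov's inequality twice yields
$$
\|Q\|_{C^2}\le C\Lambda\|Q\|_2.\tag{7}
$$
In particular,
$$
|\psi|+|\nabla\psi|\le C\Lambda,\qquad|\mu(x)-\mu(x')|\le C\Lambda\|x-x'\|.\tag{8}
$$

Second, Jackson's theorem [19] provides, for each $n$, an integer $n'$ such that every $\zeta\in C^\infty(\mathcal D)$ satisfies $\inf_Q\|\zeta-Q\|_{C^2}\le C_n\kappa^{-n}\|\zeta\|_{C^{n'}}$. Take $n>5(d+4)$. By Lemma 2(b), for $\kappa\ge\kappa_0$ and every $t\in[0,\infty]$ there are vectors $v_t,\lambda_t$ and scalars $b_t,b_t'$ with
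$$
\|\ln\rho_t-b_t-v_t^\top\psi\|_\infty\le\eta,\qquad\|\Psi_t-b'_t-\lambda_t^\top\psi\|_{C^2}\le\eta.\tag{9}
$$
Orthonormality gives $|v_t|+|\lambda_t|\le C$.

Let $\mu_t:=\int\psi\rho_t$ and $B_t:=\{\mu:|\mu-\mu_t|\le\Lambda^{-5/4}\}$. The next lemma describes $F$ on these balls.

**Lemma 3.** For all $t\in[0,\infty]$ and $\mu\in B_t$,
$$
|\nabla F(\mu)-\lambda_t|\le C(|\mu-\mu_t|+\eta),\qquad I/C\preceq\nabla^2F(\mu)\preceq CI.\tag{10}
$$
Moreover, $F$ attains its minimum over $\mathbb R^{m-1}$, and every minimizer $\mu^\star$ satisfies $|\mu^\star-\mu_\infty|\le C\Lambda^{-4}$. □

See Appendix C for the proof. Finally, define
$$
z_i(t):=X_t(x_i^0),\qquad\omega(c):=\min\{1,\operatorname{dist}(c,\partial\mathcal D)\},\qquad\Phi(c):=\omega(c)\nabla\psi(c).
$$

**Lemma 4.** With probability at least $1-2e^{-N/\Lambda^{13}}$,
$$
\sup_{t\in[0,\infty]}|\mu(z(t))-\mu_t|\le\eta,\tag{11}
$$
$$
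\frac1N\sum_i|\Phi(z_i(\infty))\lambda|^2\ge|\lambda|^2/C\quad\text{for all }\lambda\in\mathbb R^{m-1}.\tag{12}
$$

See Appendix D for the proof.

### B. Proof of Theorem 1

Let $D_k:=\|\tilde x^k-x^k\|$. The descent lemma and (6d) give
$$
\ell(x^{k+1})\le\ell(x^k)-\delta D_k^2+K\delta E_kD_k+K\delta^2D_k^2.
$$
By (6b) and convexity of the square, $E_{k+1}^2\le\tau E_k^2+K\delta^2D_k^2$. Add the two inequalities and apply Young's inequality to the cross term:
$$
\ell(x^{k+1})+E_{k+1}^2\le\ell(x^k)+E_k^2-(\delta-K\delta^2)D_k^2-\tfrac{1-\tau}2E_k^2.
$$
Choose $\bar\delta$ with $K\bar\delta\le1/2$ and sum over $k$. Since $|\ell|\le K$, we obtain $\sum_k(\delta D_k^2+E_k^2)\le K(1+E_0^2)$. Now (6a) and (6c) give (5). ∎

### C. Proof of Theorem 2

We work on the event of Lemma 4. Choose $\bar\gamma_x\le\eta$ so small that $G$ is $(1/\bar\gamma_x)$-Lipschitz and $\bar\gamma_x|G_i|\le1$ on $\mathcal C$. We will decrease $\bar\delta$ finitely many times. Set
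$$
h:=\delta\gamma_x,\qquad t_k:=kh,\qquad T:=\alpha^{-1}\ln(1/\eta),\qquad k_0:=\lceil T/h\rceil,
$$
$$
\hat x^k:=(1-\delta)x^k+\delta\bar x(x^k),\qquad\Gamma_k:=\|\bar x(x^k)-x^k\|/\gamma_x.
$$
Note that $\Gamma_k\le\|G(x^k)\|\le K$. Let $\tau_1:=(1+\tau)/2$. For small $\bar\delta$, (6b) and (6c) give a constant $K_1$ with
$$
\begin{gathered}
\|x^{k+1}-\hat x^k\|\le K_1\delta E_k,\qquad\|x^{k+1}-x^k\|\le h\Gamma_k+K_1\delta E_k,\\
E_{k+1}\le\tau_1E_k+K_1h\Gamma_k.
\end{gathered}\tag{13}
$$
Hence $E_k\le K(\tau_1^k+h)$. Since $(k_0+1)h\le T+2$, we also have $\sum_{k\le k_0}E_k\le K$.

*Step 1: the ideal update near the reference motion.* Consider the convex sets
$$U_t:=\{x\in\mathcal C:\|x-z(t)\|\le\Lambda^{-5/2}\}.$$
For $x\in U_t$, (8) and (11) give $|\mu(x)-\mu_t|\le C\Lambda^{-3/2}$, so $\mu(x)\in B_t$. Let $\Psi^x:=\nabla F(\mu(x))^\top\psi$, so that $G_i(x)=\nabla\Psi^x(x_i)$. By (7), (9), and (10),
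$$
\|\nabla\Psi^x-\nabla\Psi_t\|_{C^1}\le C\Lambda(|\mu(x)-\mu_t|+\eta).\tag{14}
$$

For a direction $\xi$, put $\dot\mu:=\frac1N\sum_i\nabla\psi(x_i)^\top\xi_i$. Then
$$
\langle\xi,\nabla G(x)\xi\rangle=\dot\mu^\top\nabla^2F(\mu(x))\dot\mu+\frac1N\sum_i\xi_i^\top\nabla^2\Psi^x(x_i)\xi_i.
$$
The first term is nonnegative by (10). By (14) and Lemma 2(b), the second is at least $-a(t)\|\xi\|^2$, where $a(t):=C(e^{-\alpha t}+\Lambda^{-1/2})$. The symmetric matrix $\nabla G(x)$ therefore has spectrum in $[-a(t),1/\gamma_x]$. Projections are nonexpansive, so
$$
\|\bar x(x)-\bar x(z(t))\|\le(1+\gamma_xa(t))\|x-z(t)\|\quad\text{for }x\in U_t.\tag{15}
$$

At $x=z(t)$, (11) and (14) give $\|G(z(t))+\dot z(t)\|\le C\Lambda\eta$. Since $z(t+\gamma_x)\in\mathcal C$ and $\|\ddot z\|\le C$,
$$
\|\bar x(z(t))-z(t+\gamma_x)\|\le C\gamma_x(\Lambda\eta+\gamma_x).
$$
Taylor's formula also gives $\|(1-\delta)z(t)+\delta z(t+\gamma_x)-z(t+h)\|\le Ch\gamma_x$. Using $\gamma_x\le\eta$, we conclude that
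$$
\|(1-\delta)z(t)+\delta\bar x(z(t))-z(t+h)\|\le Ch\Lambda\eta.\tag{16}
$$

*Step 2: tracking up to iteration $k_0$.* Let $\Delta_k:=\|x^k-z(t_k)\|$, so $\Delta_0=0$. Whenever $x^k\in U_{t_k}$, (13), (15), and (16) imply
$$
\Delta_{k+1}\le(1+ha(t_k))\Delta_k+Ch\Lambda\eta+K_1\delta E_k.
$$
Since $T\le C\ln\Lambda$, we have $\sum_{k<k_0}ha(t_k)\le C$. Thus the total amplification is bounded independently of $\kappa$. If $k\le k_0$ and $x^j\in U_{t_j}$ for all $j<k$, then, for small $\bar\delta$,
$$
\Delta_k\le C(T+1)\Lambda\eta+K\delta\le C\Lambda^{-4}\ln\Lambda.\tag{17}
$$
The right-hand side is below $\Lambda^{-5/2}$, so (17) holds for all $k\le k_0$ by induction. Lemma 2(c) and $t_{k_0}\ge T$ then give
$$
\|x^{k_0}-z(\infty)\|\le C\Lambda^{-4}\ln\Lambda.\tag{18}
$$

*Step 3: a gradient inequality on $U_\infty$.* Fix a minimizer $\mu^\star$ of $F$, and let $s(x):=(\ell(x)-F(\mu^\star))^{1/2}$. By Lemma 3, $\mu^\star\in B_\infty$. By (10), the three quantities
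$$(F(\mu)-F(\mu^\star))^{1/2},\qquad|\nabla F(\mu)|,\qquad|\mu-\mu^\star|$$
are within a factor $C$ of each other on $B_\infty$. The first is therefore $C$-Lipschitz there, and $s$ is $C\Lambda$-Lipschitz on $U_\infty$. Also, (8), (11), (18), and Lemma 3 give
$$
s(x^{k_0})\le C\Lambda^{-3}\ln\Lambda.\tag{19}
$$

Let $c\in\mathcal D$ and $|\xi|\le1$. The point $\mathcal P_{\mathcal D}[c-\xi]$ either equals $c-\xi$ or lies on $\partial\mathcal D$. In both cases its distance from $c$ is at least $\omega(c)|\xi|$. Apply this with $c=x_i$ and $\xi=\gamma_xG_i(x)$. With $\lambda:=\nabla F(\mu(x))$, we get
$$
\frac{\|\bar x(x)-x\|}{\gamma_x}\ge\Big(\frac1N\sum_i|\Phi(x_i)\lambda|^2\Big)^{1/2}.
$$
By (7), the map $c\mapsto\Phi(c)\lambda$ is $C\Lambda|\lambda|$-Lipschitz. For $x\in U_\infty$, (12) shows that the right-hand side is at least $(1/C-C\Lambda^{-3/2})|\lambda|$. Hence
$$
\|\bar x(x)-x\|/\gamma_x\ge s(x)/C\quad\text{for }x\in U_\infty.\tag{20}
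$$

*Step 4: exact convergence.* Suppose that
$$
\|x^k-z(\infty)\|\le\tfrac12\Lambda^{-5/2}.\tag{21}
$$
If $\bar\delta\operatorname{diam}\mathcal D\le\frac12\Lambda^{-5/2}$, both $\hat x^k$ and $x^{k+1}$ lie in $U_\infty$. The projection inequality gives $\langle G(x^k),\bar x(x^k)-x^k\rangle\le-\gamma_x\Gamma_k^2$, so the descent lemma yields $\ell(\hat x^k)\le\ell(x^k)-h\Gamma_k^2/2$.

Write $s_k:=s(x^k)$. If $s_k>0$, it follows that $s(\hat x^k)\le s_k-h\Gamma_k^2/(4s_k)$. If $s_k=0$, then $\Gamma_k=0$. By (13), (20), and the Lipschitz bound on $s$, there are $\nu=1/C\in(0,1)$ and $K_2\ge K_1$ such that
$$
\Gamma_k\ge\nu s_k,\qquad s_{k+1}\le s_k-2\nu h\Gamma_k+K_2\delta E_k.
$$

Set $K_3:=2K_2/(1-\tau_1)$ and $V_k:=s_k+K_3\delta E_k$. Require $K_1K_3\bar\delta\le\nu$ and $\bar\delta\le(1-\tau_1)/2$. Then (13) gives
$$
V_{k+1}\le V_k-\nu h\Gamma_k-K_2\delta E_k.
$$
Consequently,
$$
\|x^{k+1}-x^k\|\le(V_k-V_{k+1})/\nu,\qquad V_{k+1}\le(1-\nu^2h)V_k.\tag{22}
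$$

By (18), condition (21) holds at $k_0$. By (19), $V_{k_0}\le C\Lambda^{-3}\ln\Lambda$ for small $\bar\delta$. If (21) holds at $k_0,\dots,k$, summing (22) gives
$$
\|x^{k+1}-z(\infty)\|\le\|x^{k_0}-z(\infty)\|+V_{k_0}/\nu\le C\Lambda^{-3}\ln\Lambda\le\tfrac12\Lambda^{-5/2}.
$$
Thus (21) and (22) hold for all $k\ge k_0$. The sequence $x^k$ has finite length, and its limit satisfies $s(x^\infty)=0$. This proves (i). Passing to the limit in (21) proves (iii) with $z=z(\infty)$.

*Step 5: the rate.* By (17), (21), (22), and Lemma 2(c),
$$
\|x^k-x^\infty\|\le\begin{cases}Ce^{-\alpha t_k}+2\Lambda^{-2},&k\le k_0,\\ \Lambda^{-2}e^{-\nu^2(t_k-t_{k_0})},&k\ge k_0.\end{cases}
$$
Moreover, $\Lambda^{-2}=e^{-2\alpha T/5}\le Ce^{-2\alpha t_{k_0}/5}$. Both cases therefore give $\|x^k-x^\infty\|\le Ce^{-\alpha't_k}$, with $\alpha':=\min\{\nu^2,2\alpha/5\}$.

Finally, (6b) gives $E_{k+1}\le\tau E_k+Ke^{-\alpha't_k}$. Since $e^{-\alpha'h}\ge\tau_1>\tau$, we get $E_k\le Ke^{-\alpha't_k}$. Together with (6a), this proves (ii). ∎

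## V. MULTI-ROBOT EXAMPLE

The simulations of [1] use the square $[-1,1]^2$, tensor-product Legendre polynomials, uniform initial positions, and the Kullback-Leibler cost. In that case $\beta=(2\kappa+1)^{-2}$, and the density of Lemma 2 solves the Fokker-Planck equation
$$
\partial_t\rho=\Delta\rho-\nabla\cdot(\rho\nabla\ln p^\star).
$$
By (17) and (21), the robots follow its characteristics for all time, up to a root-mean-square error $\Lambda^{-2}$, although no robot solves a PDE.

Assumption 4(a) holds whenever $\ln p^\star$ is a finite linear combination of the functions $\prod_j\cos(\pi n_j(c_j+1)/2)$ with integers $n_j\geq0$. Such targets can have any number of modes and approximate every continuous density uniformly.

The next result shows that the conditions on the swarm size and on the initial positions cannot simply be removed.

**Proposition 1.** Let Assumptions 1–4 hold, with $\kappa$ and $w$ as in Theorem 2 and $N$ arbitrary. If $x\in\mathcal C$ contains fewer than $m/2^d$ distinct positions, then $\ell(x)>\min f$. □

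See Appendix E for the proof. Conclusion (i) of Theorem 2 thus requires $N\ge m/2^d$, so polynomial growth of $N$ in $\kappa$ is necessary.

Moreover, agents with identical $x_i^0$ and $y_i^0$ remain together under (4). By Theorem 1, their limit points are stationary. For $N\ge\Lambda^{13}$, Theorem 2 and Proposition 1 show that these points are not optimal. Hence every instance covered by Theorem 2 has nonoptimal stationary points, and its conclusion does not follow from stationarity.

## VI. CONCLUSIONS

We proved that BILD-MACRO solves a class of nonconvex density-matching problems exactly and at a linear rate, from random initial positions and with finitely many agents. For general smooth costs, we obtained a global sublinear rate. Theorem 2 has three limitations. The order $\kappa_0$ is not explicit. The exponents are conservative and do not certify the particular parameter values simulated in [1]. Finally, densities that vanish or violate the boundary condition in Assumption 4 are not covered.

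## APPENDIX

### A. Proof of Lemma 1

We use the original coordinates. The second and third derivatives of $\ln Z$ are central moments of the bounded function $\phi$. Hence $S$ and $H$ are $L$-Lipschitz on all of $\mathbb R^m$ for some $L$, and $wI\preceq H\preceq LI$. Since $S^{-1}$ is $(1/w)$-Lipschitz, $\theta$ is bounded and Lipschitz in $\|\cdot\|$, uniformly in $N$.

For a stack $v$, with matrices acting on the agent index, define the seminorm
$$
[v]_k:=\sup_{j\ge0}\sigma^{-j}\|\mathcal A_{k+j-1}\cdots\mathcal A_kv-1_N\otimes v_{\rm av}\|,
$$
where the empty product is the identity. By Assumption 1,
$$
\|v-1_N\otimes v_{\rm av}\|\le[v]_k\le\chi\|v\|,\qquad[\mathcal A_kv]_{k+1}\le\sigma[v]_k.
$$
At iteration $k$, put $e_1:=|y_{\rm av}-\theta(x)|$, $e_2:=[y]_k$, and $e_3:=[r]_k+[q]_k$. A superscript $+$ denotes the next iteration.

The initialization and double stochasticity give
$$
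r_{\rm av}=\frac1N\sum_iS(y_i)-S(\theta(x)),\qquad q_{\rm av}=\frac1N\sum_iH(y_i).
$$
Thus $|r_{\rm av}|$ and $|q_{\rm av}-H(\theta(x))|$ are at most $L(e_1+e_2)$. It follows that $\|\epsilon\|\le K(e_1+e_2+e_3)$ and
$$
\|y^+-y\|\le2e_2+\gamma_y\big(e_3+L(e_1+e_2)\big).
$$

For $\gamma_y\le1/L$, the map $y\mapsto y-\gamma_yS(y)$ is $(1-\gamma_yw)$-Lipschitz. With $\Delta:=\|x^+-x\|$, the updates (4) therefore give
$$
\begin{aligned}
e_1^+&\le(1-\gamma_yw)e_1+K_0(\gamma_ye_2+\Delta),\\
e_2^+&\le\sigma e_2+\gamma_ye_3,\\
e_3^+&\le\sigma e_3+K_0(\gamma_ye_1+e_2+\gamma_ye_3+\Delta),
\end{aligned}
$$
where $K_0\ge L$ depends only on $(\mathcal D,\phi,w,\chi)$. Set
$$
b:=\frac{\min\{w,1-\sigma\}}{2K_0},\qquad\bar\gamma_y:=\frac{1-\sigma}{4(K_0+1/b)},\qquad E_k:=e_1+e_2+be_3.
$$
The weighted sum of the three inequalities gives (6b) with $\tau:=\max\{1-\gamma_yw/2,(3+\sigma)/4\}$. The initialization gives the bound on $E_0$, completing (6a).

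For the remaining claims, let $\hat G_i:=\nabla\phi(x_i)(\mathcal P_{\ge w}[q_i])^{-1}\nabla f(y_i)$ and $u_i:=\tilde x_i-x_i$.

If $\epsilon_i\le1$, then $y_i$ lies in a fixed ball, on which $\nabla f$ is bounded and Lipschitz. The projection $\mathcal P_{\ge w}$ is nonexpansive and fixes $H(\theta(x))$, so $|\hat G_i-G_i|\le K\epsilon_i$. The projection inequality gives $\hat G_i^\top u_i\le-|u_i|^2/\gamma_x\le-|u_i|^2$. Hence
$$
|\tilde x_i-\bar x_i(x)|\le K\epsilon_i,\qquad G_i^\top u_i+|u_i|^2\le K\epsilon_i|u_i|.
$$
If $\epsilon_i>1$, the same inequalities hold because $\mathcal D$ and $G_i$ are bounded. Averaging over the agents and using the Cauchy-Schwarz inequality gives (6c) and (6d). ∎

### B. Proof of Lemma 2

We use the following classical result [20, Chs. III–V]. Let $\Omega$ be a flat torus or the closure of a smooth bounded domain. Let $p^\star,u_0\in C^\infty(\Omega)$ and $A\in C^\infty(0,\infty)$ be positive, with $u_0$ constant near $\partial\Omega$. Then the problem
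$$
p^\star\partial_tu=\nabla\cdot\big(p^\star A(u)\nabla u\big),\qquad u|_{t=0}=u_0,\tag{23}
$$
with zero normal derivative on $\partial\Omega$, has a unique classical solution. It takes values in $[\min u_0,\max u_0]$, is smooth, and has each derivative bounded on $\Omega\times[0,\infty)$.

The bounds are uniform in time for the following reason. The maximum principle fixes the ellipticity constants, so the Hölder estimate for $u$ is the same on every time window of unit length. The Schauder estimates for the linear equation $\partial_t\tilde u=A(u)(\Delta\tilde u+\nabla\ln p^\star\cdot\nabla\tilde u)$, satisfied by $\tilde u:=\int_1^uA$, then bound the higher derivatives inductively.

Take $A(u):=uJ''(u)$ and $u_0:=\rho_0/p^\star$. Under Assumption 4(b), let $\Omega=\mathcal D$. Under Assumption 4(a), reflect the data to the torus $(\mathbb R/4\mathbb Z)^d$. By uniqueness, the solution keeps the reflection symmetries, so its normal derivative vanishes on every face of $\mathcal D$. In both cases set $\rho_t:=p^\star u_t$, which has mass one.

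Integration by parts and the Poincaré inequality for $p^\star$ give, for some $\alpha>0$,
$$
\frac{\mathrm d}{\mathrm dt}\int(u_t-1)^2p^\star=-2\int A(u_t)|\nabla u_t|^2p^\star\le-4\alpha\int(u_t-1)^2p^\star.
$$
Thus $\|u_t-1\|_2\le Ce^{-2\alpha t}$. Sobolev embedding and interpolation give $\|\zeta\|_{C^n}\le C_n\|\zeta\|_2^{1/2}\|\zeta\|_{C^{2n+2d}}^{1/2}$, so $\|u_t-1\|_{C^n}\le C_ne^{-\alpha t}$. Since $J'(1)=0$, claim (b) follows.

Equation (23) reads $\partial_t\rho_t=\nabla\cdot(\rho_t\nabla\Psi_t)$. The field $-\nabla\Psi_t$ is tangent to the boundary, so its flow $X_t$ preserves $\mathcal D$ and transports $\rho_0$ to $\rho_t$. The flow has speed at most $Ce^{-\alpha t}$ and bounded acceleration. It therefore has a uniform limit $X_\infty$, which transports $\rho_0$ to $p^\star$. This proves (a) and (c). ∎

### C. Proof of Lemma 3

*The fitted density.* Suppose first that $|v-v_t|\le1/\Lambda$, and let $\varepsilon:=|v-v_t|+\eta$. By (7) and (9),
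$$
p_v=\frac{\rho_te^\zeta}{\int\rho_te^\zeta}\quad\text{for some }\zeta\text{ with}\quad\|\zeta\|_2\le\varepsilon,\quad\|\zeta\|_\infty\le C\Lambda\varepsilon\le C.
$$
Hence $1/C\le p_v\le C$, and $|p_v-\rho_t|\le C(|\zeta|+\|\zeta\|_2)$ pointwise. In particular,
$$
\|p_v-\rho_t\|_2\le C\varepsilon,\qquad\|p_v-\rho_t\|_\infty\le C\Lambda\varepsilon.\tag{24}
$$

Let $\Sigma:=\nabla M(v)=\operatorname{cov}_v[\psi]$. The identity $\xi^\top\Sigma\xi=\min_b\int(\xi^\top\psi-b)^2p_v$ shows that $I/C\preceq\Sigma\preceq CI$ on this ball. The same bounds hold for $\Sigma+W$. Outside the ball, both matrices remain positive semidefinite. Integrating along the segment from $v_t$, we obtain for every $v\in\mathbb R^{m-1}$
$$
\min\{|v-v_t|,1/\Lambda\}\le C\min\{|M(v)-M(v_t)|,\ |S(v)-S(v_t)|\}.\tag{25}
$$

By (24) and Bessel's inequality, $M(v_t)$ and $S(v_t)$ are within $C\eta$ of $\mu_t$. Now let $\mu\in B_t$ and $v:=S^{-1}(\mu)$. The right-hand side of (25) is at most $C\Lambda^{-5/4}<1/\Lambda$. Thus $v$ lies in the ball above, and
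$$
\varepsilon\le C(|\mu-\mu_t|+\eta)\le C\Lambda^{-5/4}.\tag{26}
$$

*The gradient.* Put $\tilde\zeta:=J'(p_v/p^\star)-b_t'-\lambda_t^\top\psi$. By (9) and (24), $\|\tilde\zeta\|_2\le C\varepsilon$ and $\|\tilde\zeta\|_\infty\le C\Lambda\varepsilon$. Differentiating (3) gives
$$
\nabla f(v)=\operatorname{cov}_v[\psi,J'(p_v/p^\star)]=\Sigma\lambda_t+\operatorname{cov}_v[\psi,\tilde\zeta].
$$
Therefore $\lambda:=\nabla F(\mu)=(\Sigma+W)^{-1}\nabla f(v)$ satisfies
$$
\lambda-\lambda_t=(\Sigma+W)^{-1}\big(\operatorname{cov}_v[\psi,\tilde\zeta]-W\lambda_t\big).
$$
The Cauchy-Schwarz inequality and $\Sigma\preceq CI$ bound the covariance by $C\varepsilon$. Hence $|\lambda-\lambda_t|\le C\varepsilon$, which with (26) proves the first part of (10).

*The Hessian.* For a direction $\xi$, let $Q:=\xi^\top(\psi-M(v))$. The first two derivatives of $p_v$ along $\xi$ are $\dot p=Qp_v$ and $\ddot p=(Q^2-\xi^\top\Sigma\xi)p_v$. Thus $\int\ddot p=0$ and $\|\ddot p\|_1\le C|\xi|^2$. Differentiating $f=F\circ S$ twice gives
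$$
\xi^\top(\Sigma+W)\nabla^2F(\mu)(\Sigma+W)\xi=\int\frac{J''(p_v/p^\star)}{p^\star}\,\dot p^2+\int\big(\tilde\zeta+(\lambda_t-\lambda)^\top\psi\big)\ddot p.
$$
The first integral lies between $|\xi|^2/C$ and $C|\xi|^2$. The second has absolute value at most $C\Lambda\varepsilon|\xi|^2\le C\Lambda^{-1/4}|\xi|^2$. For large $\kappa_0$, this proves the second part of (10).

*The minimizers.* By (24) at $t=\infty$, $f(v_\infty)\le C\eta^2$. Convexity and $J''>0$ give $J(u)\ge\min\{(u-1)^2,|u-1|\}/C$ for all $u>0$. Consequently, for every $v$,
$$
\|p_v-p^\star\|_1\le C\big(f(v)^{1/2}+f(v)\big).
$$
If $f(v)\le f(v_\infty)$, then (8) yields $|M(v)-\mu_\infty|\le C\Lambda\eta$, and (25) yields $|v-v_\infty|\le C\Lambda\eta$. This sublevel set is therefore compact, so the minimum is attained. All its points satisfy $|S(v)-\mu_\infty|\le C\Lambda\eta=C\Lambda^{-4}$. ∎

### D. Proof of Lemma 4

We use McDiarmid's inequality [21]. If a function of $N$ independent variables changes by at most $b/N$ when one variable changes, it exceeds its mean by $\varepsilon$ with probability at most $e^{-2N\varepsilon^2/b^2}$.

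By Lemma 2(a), $Y(t):=\mu(z(t))-\mu_t$ and $\dot Y(t)$ are averages of independent centered vectors. By (8) and Lemma 2, these vectors have norms at most $C\Lambda$ and $C\Lambda e^{-\alpha t}$, respectively. Hence
$$
\mathbb E\sup_t|Y(t)|\le\mathbb E|Y(0)|+\int_0^\infty\mathbb E|\dot Y(t)|\,\mathrm dt\le\frac{C\Lambda}{\sqrt N}\le\frac\eta2.
$$
Changing one initial position changes the supremum by at most $C\Lambda/N$. Thus (11) fails with probability at most $e^{-N/(C\Lambda^{12})}\le e^{-N/\Lambda^{13}}$.

For (12), we use the weighted Poincaré inequality of Boas and Straube [22]. On a bounded Lipschitz domain, every smooth $Q$ with mean zero satisfies
$$\int Q^2\le C\int\operatorname{dist}(c,\partial\mathcal D)^2|\nabla Q|^2.$$
Taking $Q=\lambda^\top\psi$ gives $\int\Phi^\top\Phi\,p^\star\succeq I/C_0$ for a constant $C_0$ of type $C$.

The points $z_i(\infty)$ are independent with density $p^\star$, and $|\Phi^\top\Phi|\le C\Lambda^2$ by (8). The Frobenius distance between the empirical average of $\Phi^\top\Phi$ and its mean therefore has expectation at most $C\Lambda^2/\sqrt N\le1/(4C_0)$. By McDiarmid's inequality, this distance exceeds $1/(2C_0)$ with probability at most $e^{-N/(C\Lambda^4)}\le e^{-N/\Lambda^{13}}$. Outside that event, (12) holds. A union bound completes the proof. ∎

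### E. Proof of Proposition 1

We use the classical dimension count for cubature rules [23]. The polynomials of degree at most $\lfloor\kappa/2\rfloor$ in each variable form a space of dimension at least $m/2^d$. Hence one of them, $Q$, vanishes at all the $x_i$ and has $\|Q\|_2=1$.

Write $Q^2=1+\xi^\top\psi$. By (7), $|\xi|\le\|Q^2\|_2\le\|Q\|_\infty\le C\Lambda$. On the other hand,
$$
\xi^\top(\mu_\infty-\mu(x))=\int Q^2p^\star\ge1/C.
$$
Thus $|\mu(x)-\mu_\infty|\ge1/(C\Lambda)$. Lemma 3, whose proof does not involve $N$, then shows that $\mu(x)$ is not a minimizer of $F$. ∎
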